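# The Limits of Encoding: A Space–Span Tradeoff for Race-Free Black-Box In-Place Updates, and How Races Break It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Encoding schemes make several parallel algorithms in-place by hiding their workspace inside the input. We prove a limit on all such schemes. Consider XORing into each cell of an $n$-word array a black-box function of the old values of at most five earlier cells. This takes linear sequential time with $O(1)$ extra words, and logarithmic span with a linear buffer. For an explicit access pattern, we show that every race-free fork-join algorithm with $S$ words of sequential space has span $\Omega(n/(S\log n))$, however it encodes the array. The bound holds for any fixed polynomial amount of work, provided words have at least $C\log n$ bits for a large enough constant $C$. It is tight up to logarithmic factors and extends to internally deterministic algorithms. For such algorithms, it separates the strong and relaxed parallel in-place (PIP) models.

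We then show that races remove the tradeoff. Using unit-cost compare-and-swap and fetch-and-add, we give a randomized strong PIP algorithm for every such update, with $O(\log^5 n)$ span and $O(n\log^3 n)$ work with high probability. The work drops to $O(n)$ with $O(\log^3 n)$ words of stack.

## 1 Introduction

Many array computations are easy to perform in place and easy to perform in parallel, but hard to perform both ways at once. On a PRAM, the auxiliary space $S$ and the time $D$ satisfy $SD=\Omega(n)$, simply because every processor needs registers. Gu, Obeya and Shun [9] removed this artifact by working with fork-join programs and measuring their space on one processor. Their *strong PIP* algorithms use $O(\log n)$ words and have polylogarithmic span. For many problems, however, their work-efficient algorithms are only *relaxed PIP*, and still have $SD=\tilde\Theta(n)$.

Hutton and Melrod [11] eliminated the tradeoff for merging and random shuffling. They store auxiliary bits in the relative order of input elements, and use those bits to clear a buffer that is later restored. They note that this approach depends on structure in the input.

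This leaves open whether the tradeoff is ever real. Suppose a problem has a linear-time in-place algorithm, and also a linear-work algorithm of logarithmic span. Must some encoding give it a strong PIP algorithm? We study this question for the simultaneous assignment

$$A[i]\gets A[i]\oplus f\big(i,A[p_1(i)],\dots,A[p_d(i)]\big)\qquad\text{for all } i,$$

where every $p_j(i)<i$, the right-hand sides refer to old values, and $f$ is supplied by the caller. Examples include one-sided stencils and predictive coding, in which a pixel is replaced by its residual against a prediction from earlier pixels. One backward pass performs the update in place. With a second array, all cells can be handled in parallel. Our answer rests on two ideas.

**Closed sets.** Freeze an algorithm at a moment when it uses little auxiliary space, and consider the cells whose values of $f$ it will still evaluate. We show that this set must contain almost all of the cells that it reads, whatever the encoding. A race-free program can be frozen in this way just before any instruction, with only that instruction and its descendants left to run. Comparing these sets across each fork yields a long dependence chain.

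**Lent buffers.** A running thread can move a few array cells onto its stack and lend the vacated cells to other threads. The resulting buffer needs no structure in the input, and it grows with the number of threads that the scheduler has started. We show how to use it when lenders arrive, stall and leave at arbitrary times.

**Our contributions.** Both results assume words of at least $C\log n$ bits for a sufficiently large constant $C$.

1. *A lower bound against every encoding* (Theorem 4.1). Let $f$ be a black box, and consider race-free or, more generally, schedule-independent algorithms with work at most $n^c$, where $C$ depends on $c$. For each $S$, an explicit pattern forces $SD=\Omega(n)$. A single pattern forces $SD=\Omega(n/\log n)$ for all $S$, and the two-dimensional grid forces $SD=\Omega(\sqrt n)$. All three bounds are tight up to logarithmic factors. If the input is promised to have $r$ words of redundancy, they hold with $S+r$ in place of $S$.

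2. *A strong PIP algorithm that uses races* (Theorem 5.1). With unit-cost compare-and-swap and fetch-and-add, every update with constant $d$ can be done in polylogarithmic span and, with high probability, near-linear work. The output is correct under every schedule.

Thus, for a black-box problem in polylogarithmic space, requiring internal determinism can raise the span from $O(\log^5 n)$ to $n/\operatorname{polylog} n$.

To our knowledge, no lower bound allowing arbitrary encodings was previously known for the PIP models. Cook, Ghentiyala, Mertz, Pyne and Sheffield [5] show, under a cryptographic assumption, that some simple functions cannot be computed in place even sequentially. Our problem has an optimal sequential in-place algorithm, so the obstacle is a different one. The problem is also easy in the synchronous model of Goodrich and Sridhar [8], where $p$ processors with concurrent reads can compute $p$ new values and then write them together.

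## 2 Preliminaries

### 2.1 Notation

Words have $w$ bits, logarithms are base two, and $\oplus$ is bitwise XOR. A bound $O(g)$ holds *whp* if, for every $c\ge1$, it is $O(cg)$ with probability at least $1-n^{-c}$.

A *pattern* is a directed graph $G$ on $\{1,\dots,n\}$ whose edges go from smaller to larger indices. Vertex $i$ has a list $P(i)$ of at most $d=O(1)$ parents, available in constant time. An *operator* $f$ takes an index $i$ and one word per parent of $i$, and returns a word. The *update problem* for $G$ is to overwrite an array $x$ of $n$ words with the array $y$ given by

$$y_i=x_i\oplus f(i,x_{P(i)}).$$

The algorithm accesses $f$ only through unit-cost calls. We call $(i,x_{P(i)})$ the *true call* of $i$. For each $f$ the map $x\mapsto y$ is a bijection, since $x_1,x_2,\dots$ can be recovered in order.

### 2.2 Work-Span Model

We use binary fork-join programs [3]. A thread may fork two children, and it resumes when both have ended. Work counts all instructions, and span counts those on a longest path of the fork-join graph. A stack frame is accessible only to its owner and the owner's descendants.

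In Section 5, an execution is an interleaving of atomic single-word reads, writes, compare-and-swaps (CAS) and fetch-and-adds. Each has unit cost, as does sampling a uniform integer from a range. The scheduler there may see everything except future random choices.

### 2.3 Sequential Space and the PIP Models

A *depth-first schedule* uses one processor. At each fork it picks either child, runs it to completion, and then runs the other. An algorithm uses *space $S$* if, under such schedules, everything outside the array fits in $S$ words. This includes the stack, heap, registers and control state. For a race-free program with stack allocation this is the usual sequential space, because the frames above an instruction do not depend on the order of siblings.

A strong PIP algorithm uses $O(\log n)$ words of stack, has no heap, and has polylogarithmic span. A relaxed PIP algorithm may also use $O(n^{1-\epsilon})$ words of heap, and has span $O(n^\epsilon\operatorname{polylog}n)$ [9].

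### 2.4 Schedule Independence

The *skeleton* of an execution is the series-parallel graph formed by its thread starts and ends, forks, joins, and calls to $f$. Calls are labelled with their arguments.

**Definition 2.1.** An algorithm is *schedule-independent* if, for every input, operator and random string, all depth-first schedules produce the same skeleton and the same final array.

Race-free programs qualify. So do internally deterministic programs [2], which may also make commuting concurrent updates, such as the shared flag and the reservations used in [11].

In the lower bound, the random string is read-only and is not charged to $S$. This covers private coins: a thread can index the string by its position in the fork tree [13], which changes $S$ by only a constant factor. The program may be non-uniform and may transform the bits of the array in any way.

## 3 What an Encoding Can Store

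A set $\mathcal X$ of inputs has *redundancy $r$*, for an integer $r\ge0$, if $|\mathcal X|\ge 2^{(n-r)w}$. The set of all arrays has redundancy $0$. When $n^2\le 2^w$, arrays of distinct words have redundancy $1$. The promise that each of $n/2$ disjoint pairs is sorted, which makes inversion encoding restorable, gives redundancy about $n/(2w)$.

**Definition 3.1.** The *boundary* $\partial R$ of a vertex set $R$ consists of the vertices outside $R$ that are parents of vertices in $R$. The set $R$ is *$K$-closed* if $|\partial R|\le K$.

Fix a program with space $S$, and fix its random string. A *snapshot* is a setting of the array and the other $S$ words, so there are at most $2^{(n+S)w}$ snapshots. To *resume* a snapshot is to continue the depth-first execution from it, taking the left child first at every new fork.

The next lemma extracts a combinatorial object from the calls to a random function. This method comes from pebbling arguments in cryptography [6], and Pietrzak [14] applied it to memory that must also retain incompressible data.

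**Lemma 3.2.** *Suppose $dnW\le2^{w/2}$, let $\mathcal X$ have redundancy $r$, and put $K=2(S+r)$. Choose $x\in\mathcal X$ and $f$ uniformly and independently. With probability at least $1-2^{-w/2}$, the following holds for all snapshots at once. If the resumed execution halts within $W$ steps with the array equal to $y$, then the set of vertices whose true calls it makes is $K$-closed.*

*Proof.* Fix a snapshot $\sigma$. Resume it for at most $W$ steps, sampling values of $f$ as they are requested. Suppose it halts with array $y^\sigma$. Let $Q$ be the set of words that occurred as arguments of its calls, so $|Q|\le dW$.

Now recover the unique preimage $x^\sigma$ of $y^\sigma$ by computing

$$x^\sigma_j=y^\sigma_j\oplus f(j,x^\sigma_{P(j)}),\qquad j=1,\dots,n.$$

Let $R^\sigma$ be the set of $j$ for which the resumed execution had already made this call. Say that $j$ is *lucky* if $j\notin R^\sigma$ and $x_j^\sigma\in Q$.

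If $j\notin R^\sigma$, the value of $f$ used at step $j$ is fresh, so $x_j^\sigma$ is uniform. Conditioned on everything sampled before step $j$, vertex $j$ is therefore lucky with probability at most $dW/2^w$.

Every $j\in\partial R^\sigma$ is lucky, because the call of one of its children has $x^\sigma_j$ as an argument. Hence

$$\Pr_f\big[\text{it halts and } |\partial R^\sigma|>K\big]\le\binom n{K+1}\Big(\frac{dW}{2^w}\Big)^{K+1}\le 2^{-(K+1)w/2}=2^{-(S+r)w-w/2}.$$

The snapshot violates the conclusion only if this event occurs and $x=x^\sigma$. Given $f$, the latter has probability at most $2^{-(n-r)w}$. A union bound over the $2^{(n+S)w}$ snapshots gives $2^{-w/2}$. ∎

## 4 The Space–Span Tradeoff

### 4.1 Introduction

We say that an algorithm *succeeds* on an input, operator and random string if every depth-first schedule outputs $y$ within space $S$, work $W$ and span $D$. The *grid pattern* is a $\sqrt n\times\sqrt n$ array in row-major order, in which the parents of a cell are its upper and left neighbours.

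**Theorem 4.1.** *Let $W\le 2^{w/2}/(5n)$. Consider schedule-independent algorithms that succeed with probability at least $1/2$ for every operator and every input from a set of redundancy $r$.*

1. *For all $n$, $S$ and $r$, there is an explicit pattern with $d\le5$ on which $D=\Omega(n/(S+r))$.*
2. *For all $n$, there is an explicit pattern with $d\le5$ on which $D=\Omega\big(n/((S+r)\log n)\big)$ for all $S$ and $r$.*
3. *On the grid pattern, $D=\Omega(\sqrt n/(S+r))$.*

*Conversely, for $\log n\le S\le n$, every pattern has a race-free algorithm with $O(n)$ work, $O(S)$ space and $O((n/S)\log S)$ span. On the grid, span $O((\sqrt n/S)\log^2n)$ is attainable with the same work and space when $S\le\sqrt n$.*

The hypothesis allows work $n^c$ as soon as $w\ge(2c+2)\log n+5$. In that regime, the pattern in part 2 has a work-efficient, race-free relaxed PIP algorithm, but no schedule-independent strong PIP algorithm with work $n^c$.

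### 4.2 From Closed Sets to Span

For a vertex set $Z$, define

$$\Delta_K(Z)=\max_{R,R'\ K\text{-closed}}\ \min\big(|Z\cap(R\setminus R')|,\ |Z\cap(R'\setminus R)|\big).$$

This quantity is small when any two $K$-closed sets are nearly nested on $Z$.

**Lemma 4.2.** *Under the hypotheses of Theorem 4.1, let $n\ge5$ and $K=2(S+r)$. For every pattern with $d\le 5$ and every $Z$,*

$$D\ge |Z|/\max(1,\Delta_K(Z)).$$

*Proof.* Choose $x$ and $f$ as in Lemma 3.2. Fix a random string for which the algorithm succeeds with probability at least $1/2$.

If the true call of $i$ is never made, then $y_i$ is uniform given $x$ and the calls that were made. So the probability of succeeding while omitting some true call is at most $n2^{-w}$. Since $2^{-w/2}+n2^{-w}<1/2$, we can fix $x$ and $f$ for which the algorithm succeeds, every true call is made, and the conclusion of Lemma 3.2 holds.

All depth-first schedules now have the same skeleton. For a vertex $p$ of the skeleton, let $R(p)$ be the set of indices whose true calls occur at $p$ or at a vertex reachable from $p$.

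We claim that $R(p)$ is $K$-closed. At each fork with $p$ inside one of its branches, schedule the other branch first. At all other forks, go left first. In a series-parallel graph, a vertex incomparable with $p$ lies in the other branch of a fork enclosing $p$. So when this schedule reaches $p$, exactly $p$ and the vertices reachable from it remain. The schedule is depth-first, so its state at this moment is a snapshot. Resuming that snapshot produces $y$ within $W$ steps, and makes exactly the true calls of $R(p)$. Lemma 3.2 gives the claim.

Now walk through the skeleton from its start to its end. The quantity $|Z\cap R(p)|$ falls from $|Z|$ to $0$. Passing a call lowers it by at most $1$. At a fork $p$ with successors $p_0$ and $p_1$, we have $R(p)=R(p_0)\cup R(p_1)$. Both sets are $K$-closed, so one choice of successor lowers the quantity by at most $\Delta_K(Z)$, and we take that choice. No other step changes it. The path contains at most $D$ calls and forks, which proves the lemma. ∎

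### 4.3 Expander Patterns

We use the following theorem of Gabber and Galil [7]. Let $b=q^2$, and give $(\alpha,\beta)\in\mathbb Z_q^2$ the neighbours

$$(\alpha,\beta),\quad(\alpha,\alpha+\beta),\quad(\alpha,\alpha+\beta+1),\quad(\alpha+\beta,\beta),\quad(\alpha+\beta+1,\beta).$$

Then every set of $a$ points has at least $a+\gamma\, a(b-a)/b$ neighbours, where $\gamma=(2-\sqrt3)/4$.

The *layered pattern of width $b$* has layers $V_1,\dots,V_T$, each a copy of $\mathbb Z_q^2$. The parents of a vertex in $V_{t+1}$ are its neighbours in $V_t$.

**Lemma 4.3.** *If $b\ge4K$ and $Z$ is the union of the layers, then $\Delta_K(Z)=O(b)$.*

*Proof.* Let $R$ be $K$-closed. Put $a_t=|R\cap V_t|$, $k_t=|\partial R\cap V_t|$ and $\phi_t=a_t(b-a_t)/b$. Expansion gives

$$a_t+k_t\ge a_{t+1}+\gamma\phi_{t+1}\qquad(1\le t<T).$$

Summing these inequalities gives $\gamma\sum_{t\ge2}\phi_t\le K+b$. Since $\phi_1\le b/4$, we obtain $\sum_t\phi_t=O(b)$.

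Let $\tau$ be the last index with $a_\tau>b/2$, or $0$ if there is none. For $t>\tau$ we have $a_t\le2\phi_t$. For $t\le\tau$, the same inequalities give $a_t\ge a_\tau-K>b/4$, and so $b-a_t\le4\phi_t$. Thus $R\cap Z$ differs from $V_1\cup\dots\cup V_\tau$ in $O(b)$ vertices. Any two such unions of layers are nested, and the lemma follows. ∎

For part 1 of Theorem 4.1, let $b$ be the least square that is at least $4K$. If $b>n$, the bound is trivial. Otherwise use $\lfloor n/b\rfloor$ layers and leave the remaining vertices isolated. Then $|Z|\ge n/2$, and Lemmas 4.2 and 4.3 give $D=\Omega(n/K)$.

For part 2, let $n'=\lfloor n/\log n\rfloor$. For each width $b=4,16,64,\dots$ up to $n'$, take a layered pattern with $\lfloor n'/b\rfloor$ layers. Form their disjoint union and pad it with isolated vertices. Given $K$, let $Z$ be the copy of least width $b\ge4K$. If there is no such copy, the bound is trivial. A $K$-closed set meets $Z$ in a $K$-closed set, so $\Delta_K(Z)=O(K)$ and $D=\Omega(n'/K)$.

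### 4.4 The Grid

Let $Z$ be the main diagonal. We show that $\Delta_K(Z)\le4K$, which gives part 3.

Suppose $R$ and $R'$ are $K$-closed, and that each of $R\setminus R'$ and $R'\setminus R$ has more than $4K$ diagonal cells. At most $4K$ diagonal cells share a row or column with a cell of $\partial R\cup\partial R'$. Avoiding these, choose $(a,a)\in R\setminus R'$ and $(c,c)\in R'\setminus R$. By symmetry, assume $a<c$.

Follow row $a$ from $(a,a)$ to $(a,c)$, and then column $c$ to $(c,c)$. This directed path starts outside $R'$ and ends inside it, so it meets $\partial R'$. That contradicts the choice of $a$ and $c$.

### 4.5 Matching Algorithms

For a general pattern, process blocks of $S$ cells from last to first. Compute the new values of a block into a buffer with one parallel loop, and copy them back with another. This takes $O(n)$ work and $O((n/S)\log S)$ span.

For the grid, use tiles of side at most $S$, and process the $O(\sqrt n/S)$ antidiagonals of tiles from last to first. Tiles on one antidiagonal run in parallel. Each reads only itself and tiles of the preceding antidiagonal, which have not yet changed.

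Within a tile, recurse on rectangles. Each rectangle is given read-only access to the old values of the row above it and the column to its left. Halve the longer side, copy onto the stack the line of the first half that borders the second half, and run the halves in parallel.

The copied lines along one branch have total length $O(S)$. A rectangle of area $a$ copies at most $\sqrt a$ words, so the work is linear. A tile has span $O(\log^2S)$, and forking the tiles of an antidiagonal takes $O(\log n)$ span. This completes the proof of Theorem 4.1.

## 5 Lent Buffers

### 5.1 Introduction

**Main result.** The hypothesis of schedule independence cannot be removed from Theorem 4.1.

**Theorem 5.1.** *Let $w\ge C\log n$ for a sufficiently large absolute constant $C$, and allow unit-cost CAS and fetch-and-add. For every pattern, the update problem has randomized algorithms with no heap, worst-case span $O(\log^5n)$, and either of the following guarantees:*

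1. *$O(\log n)$ words of sequential stack and $O(n\log^3n)$ work whp;*
2. *$O(\log^3n)$ words of sequential stack and $O(n)$ work whp.*

*The output is correct for every schedule and all random choices.*

**History.** Moving array cells into private memory to make room for shared data is the stashing and windowing technique of Goodrich and Sridhar [8]. Their processors are synchronous, whereas our threads cannot wait for one another. We therefore use helping, as in wait-free constructions [10], and the double refresh used in Jayanti's $f$-arrays [12]. Helpers divide their work by the weighted random walks of the To-Do Tree of Alistarh, Bender, Gilbert and Guerraoui [1]. We prove all the properties of these tools that we need.

**Overview.** We fork one thread per cell to be updated, and each thread lends a mailbox while it runs. The computation proceeds in rounds. A round that finds $k$ lenders computes the next $k$ new values into their mailboxes. Only after that may the corresponding cells be overwritten.

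Any thread can finish a round alone in polylogarithmic span, so no thread ever waits. Each lender is counted in at least one round, so all cells are eventually handled. We first prove part 1, and obtain part 2 by coarsening in Section 5.5.

### 5.2 The Algorithm

**Phases.** Between phases, cells $1,\dots,t$ hold their input values and the others hold their final values. Update the last ten cells sequentially. While $t\ge2$, let $m=2^h$ be the largest power of two that is at most $\min(t,(n-t)/5)$, and run a phase that updates cells $t,t-1,\dots,t-m+1$. If one cell remains, update it directly. Each phase halves $t$ or multiplies $n-t$ by at least $1.1$, so there are $O(\log n)$ phases.

Within a phase, *ticket* $a\in\{0,\dots,m-1\}$ stands for cell $t-a$. Its new value depends only on cells with tickets at least $a$ and on cells left for later phases.

**Registers.** Choose $5m$ consecutive finished cells as *hosts*. Find a *tag* of $\ell=\lceil\log(n+1)\rceil$ bits that is a prefix of no host. To do so, repeatedly extend the tag by whichever bit matches fewer hosts. This takes $\ell$ parallel counts.

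The phase forks a complete binary tree with $m$ leaves. Each internal node is assigned three hosts and each leaf two, which we call its *registers*. When a node's thread starts, it saves these cells on its stack and overwrites them with tagged initial values. Just before it ends, it restores them.

Any thread can recognize a register that is not currently lent, because the tag is missing. Every CAS below expects a tagged value, so it cannot damage a restored host. Fetch-and-add is applied only to the registers of a thread's ancestors, which are certainly lent.

- An internal node has two *counters* $c_0,c_1$, one for each child, initially $0$.
- It also has a *record* $(e,I_0,I_1,u_0,u_1)$. Here $e$ is a round number, $I_0,I_1$ are adjacent intervals of tickets stored by their endpoints, and $u_0,u_1$ are counts. Initially all these numbers are $0$ and both intervals are empty.
- A leaf has a *mailbox* of two registers. Each holds a ticket, initially $-1$, and half of a word. To *flush* a mailbox whose registers carry the same ticket $a\ge0$ is to write its word to the cell of ticket $a$.

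Round numbers will be at most $m(2h+2)$, so every register fits in a word together with the tag.

**Rounds.** Round $e$ is *opened* when the root's record receives round number $e$. It issues the next interval of tickets, possibly empty, which is the root's *share*. The intervals $I_0,I_1$ in a node's record for round $e$ are the shares of its children. Every node below an empty share also has an empty share.

The *total* of a node in round $e$ is defined as follows.

- If its share is empty, the total is $0$, and no register is read to determine this.
- For a leaf with share $\{a\}$, it is $1$ until the last mailbox register carries $a$, and $0$ afterwards.
- For an internal node, it is the size of its share until its record has round $e$, and $u_0+u_1$ afterwards.

Round $e$ is *complete* once the root's total is $0$. A thread tests this by reading the root's record, and treats a later round number as completion.

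A procedure working on round $e$ *gives up*, returning at once, if it reads an untagged register, a record of a later round, or a mailbox ticket larger than that leaf's ticket in round $e$. Shares are passed down as arguments. Let $L=6(h+1)$. Each leaf thread runs Lend.

```
Lend():
    for each ancestor, from the parent up to the root:
        add 1 to its counter for this leaf's side
    Advance(); Advance()
    for each ancestor, from the root down to the parent:
        subtract 1 from its counter for this leaf's side
        Advance(); Advance()
    flush this leaf's mailbox, if it was ever used

Advance():
    e ← round number of the root's record
    Finish(e); Split(root, e+1)

Split(v, e):
    old ← record of v;  if old has round ≥ e: return
    read the counters c0, c1 of v
    if v is the root:
        I ← the c0+c1 tickets following old's intervals
            (or all that remain, if there are fewer)
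    else: I ← share of v in round e
    I0 ← first min(|I|, c0) tickets of I;  I1 ← the rest
    CAS(record of v, old, (e, I0, I1, |I0|, |I1|))

Finish(e):
    for j = 0, ..., h:
        if round e is complete: return
        fork and join a batch of 2^j workers,
            each running Walk(root, e) L times in sequence
    if round e is not complete: Sweep(root, e)

Walk(v, e):
    if v is a leaf with share {a}: Fill(v, a); return
    Split(v, e)
    read the record (e, I0, I1, u0, u1) of v                  (*)
    if u0 + u1 > 0:
        choose j with probability uj/(u0+u1);  Walk(child j, e)
    Refresh(v, e); Refresh(v, e)

Refresh(v, e):
    old ← record of v
    read the totals t0, t1 of the children in round e
    CAS(record of v, old, old with counts t0, t1)

Fill(v, a):
    read the mailbox registers in order
    if all carry one ticket a' with 0 ≤ a' < a: flush the word read
    compute the new value for ticket a from the array
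    for each register, in order, that was read with a ticket < a:
        CAS(register, contents read, (a, its part of the new value))
```

Sweep is the same as Walk, except that it recurses in parallel into every child with $u_j>0$.

### 5.3 Correctness

Call a prefix of an execution *sound* if no leaf receives more than one ticket in a round, and no procedure gives up on a round before it is complete. We first analyze sound prefixes, and then show that every prefix is sound.

For the analysis, give each node a *pending set* of tickets in each round, whose size is its total. Initially this is its share. A leaf's pending set becomes empty when its total does. A successful Refresh sets a node's pending set to the union of its children's pending sets, each taken at the moment it was read.

**Lemma 5.2.** *In a sound prefix, the following hold for each round $e$.*

1. *The registers of a mailbox receive their ticket in order. When Fill returns, the leaf's pending set is empty.*
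2. *Pending sets only shrink, and a node's pending set contains those of its children.*
3. *If a ticket has left a child's pending set before two consecutive Refresh calls on its parent begin, then it has left the parent's pending set when they end.*
4. *Finish$(e)$ returns only after round $e$ is complete. An Advance that reads $e$ returns only after round $e+1$ has been opened.*

*Proof.* We induct on $e$. When round $e$ is opened, all earlier rounds are complete, and so all of their pending sets are empty. A late CAS from an earlier round changes nothing. Indeed, a late Split expects an outdated round, a late Fill expects an outdated ticket, and a late Refresh can only replace zeros by zeros. So until round $e+1$ is opened, only procedures for round $e$ change records and mailboxes. We argue within this interval.

A CAS in Fill$(v,a)$ either succeeds or finds that the register already carries $a$. This gives (1). Similarly, a Split for round $e$ either installs its record or finds that another such Split has done so.

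For (2), use induction on the height of the node and on time. Consider a successful Refresh. The value it expected was first written either by Split, when the pending set was the whole share, or by a Refresh that read the children before the present one did. The children's pending sets only shrink. So the new set is contained in the old one, and it contains the children's current sets. In particular, unchanged counts mean an unchanged set, and a record never returns to an earlier value.

Statement (3) is immediate if either CAS succeeds. If both fail, the record changed during each attempt. The value read by the second attempt therefore appeared after the first attempt began. The Refresh that replaced this value read the children later still, so it removed the ticket.

By (1), (3) and induction on height, Sweep empties the pending set of its node. Hence Finish returns only after completion, and round $e+1$ cannot be opened sooner. After completion all pending sets are empty, so (1)–(3) remain true, including for procedures that give up. The root's record can then change only by opening round $e+1$. So the Split in Advance either opens that round or finds it already opened. ∎

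**Lemma 5.3.** *Every execution is sound. A leaf that receives a ticket in round $e$ does not begin its final flush until that round is complete.*

*Proof.* Consider a sound prefix followed by one more step. A read of a counter *counts* a leaf if it falls between that leaf's increment and decrement of the counter.

Suppose a successful Split$(v,e)$ counted a leaf. The read took place after round $e-1$ was opened. The leaf's decrement comes later, and is followed by two calls to Advance. By Lemma 5.2, the first returns only after round $e$ has been opened, and the second only after round $e$ is complete. Increments go upward and decrements go downward. So from the read until round $e$ is complete, the leaf contributes to every counter on its path below $v$, and it has not begun its final flush.

We claim that a successful Split gives each child $j$ at most $c_j$ tickets, where $c_j$ is the value it read. It suffices to show that $|I|\le c_0+c_1$. At the root this holds by definition. At another node $v$, induction on depth shows that the parent's Split counted at least $|I|$ leaves below $v$. The counters of $v$ were read after that Split. They were also read before completion, because the total of $v$ is positive until its own Split succeeds. So these reads count all of those leaves, and the claim follows.

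The counter for a leaf is at most $1$, so a leaf receives at most one ticket. Also, every node with a nonempty share has a counted leaf in its subtree, so its registers stay lent until the round is complete. Procedures for the round access only these nodes and the root. Later rounds and their tickets appear only after completion. Thus no procedure gives up early, and the extended prefix is sound. ∎

**Lemma 5.4.** *A phase writes the correct value to each of its $m$ cells and restores all hosts.*

*Proof.* Suppose a leaf finishes its increments while the root has round number $e$. Its first two calls to Advance return only after round $e+2$ has been opened. The Split that opened this round read the counters after round $e+1$ was opened, so it counted the leaf. Hence the sum of $c_0+c_1$ over all successful Splits at the root is at least $m$, and every ticket is issued. Every nonempty round is completed before the leaves that it counted end.

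A ticket is flushed only after its round is complete. For a final flush this is Lemma 5.3. In Fill, it holds because $a'$ belongs to an earlier round than $a$.

If a CAS in Fill$(v,a)$ succeeds, the round of $a$ is not yet complete. So all cells flushed up to that time have tickets smaller than $a$. The cells that this Fill read to compute its result therefore held their input values, and the part that it stores is correct. It follows that every flush, including a late or repeated one, writes a correct value.

Finally, every ticket is flushed. The last ticket in a mailbox is flushed by its leaf. Any other ticket $a'$ is eventually replaced in the first register by a successful CAS. The Fill that performs this CAS read $a'$ in every register, by Lemma 5.2(1), and so flushed it beforehand. Each host is restored by its owner and is not changed afterwards. ∎

### 5.4 Complexity

The fork tree, a batch of workers, and the recursion in Walk or Sweep each have depth $O(h)$, with $O(1)$ words per frame. The sequential stack therefore has $O(\log n)$ words.

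A walk takes $O(h)$ steps, so Finish has span $O(h^3)$. Each leaf calls Advance $2h+2$ times, and finding the tag has span $O(\log^2 n)$. Over all phases, the span is $O(\log^5n)$.

It remains to bound the work. The concern is that many threads may help with the same round.

**Lemma 5.5.** *Let $\lambda\ge1$. Suppose a round has $k\ge1$ tickets, and let $p$ be the number of calls to Finish for it. Except with probability $(h+1)2^{-\lambda}$, the number $H$ of its workers satisfies $LH=O(k+h(\lambda+p))$.*

*Proof.* Divide the time from opening to completion into *periods*. A period that begins with root total $u$ ends when the total first becomes at most $u/2$. There are at most $h+1$ periods, and their initial totals sum to at most $2k$. A walk *starts* when it executes line $(*)$ at the root.

Condition on the history at the beginning of a period. Fix a subset $X$ of the root's pending set with $|X|>u/2$. To each walk that starts in this period, assign a value $z\in[0,1]$ as follows.

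- After line $(*)$ at a node with share $I$ and total $u_0+u_1>0$, let $z=1-|X\cap I|/(u_0+u_1)$. If the total is $0$, let $z=1$.
- After the walk chooses child $j$, let $z=1-|X\cap I_j|/u_j$.
- Overriding these rules, if at line $(*)$ the node's pending set omits a ticket of $X\cap I$, set $z=0$ permanently.

A walk starts with $z\le1/2$. Later executions of line $(*)$ cannot increase $z$, because a node's total is at most the count previously read for it at its parent. A random choice preserves the expectation of $z$, since $X\cap I_j$ is empty whenever $u_j=0$ and the overriding rule has not applied. So under any scheduler, the product

$$M_X=\prod_{\text{walks started so far in the period}}\tfrac23(1+z)$$

is a nonnegative supermartingale with initial value $1$. By the maximal inequality, it ever exceeds $2^{u+\lambda}$ with probability at most $2^{-u-\lambda}$. There are at most $2^u$ choices of $X$. Except with probability $2^{-\lambda}$, we thus have $M_X\le2^{u+\lambda}$ for all $X$ throughout the period.

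Now take $X$ to be the root's pending set just before the period ends. Every walk that both started and returned within the period has $z=1$. Otherwise it either visited a node whose pending set had lost a ticket of $X$, or called Fill on a ticket of $X$. By Lemma 5.2, its refreshes would then have removed that ticket from the root's pending set.

Suppose $N$ walks started in the period. At most $H$ of them have not returned, so $2^{N-H}(2/3)^N\le2^{u+\lambda}$. Since $\log(4/3)>2/5$, we obtain $N\le\frac52(u+\lambda+H)$. Summing over the periods, the number of walks started before completion is at most

$$5k+\tfrac52(h+1)(\lambda+H).$$

Let $H'$ be the number of workers in those batches after which the caller found the round incomplete. Batch sizes double, so $H\le p+2H'$. These $H'$ workers ran all of their walks before completion. Hence

$$6(h+1)H'\le5k+\tfrac52(h+1)(\lambda+p+2H').$$

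This gives $(h+1)H'\le5k+\frac52(h+1)(\lambda+p)$, and the lemma follows. ∎

There are at most $n$ nonempty rounds in the whole algorithm. With $\lambda=\Theta(\log n)$, the lemma therefore applies to all of them whp.

Within a phase, the values of $k$ sum to $m$, the values of $p$ sum to $O(mh)$, and there are at most $m$ nonempty rounds. So the phase has $O(m\log^2n)$ walks, each costing $O(\log n)$. A Sweep costs $O(m)$, which we charge to the batch of $m$ workers preceding it. An Advance on an empty round costs $O(1)$, and finding the tag costs $O(m\log n)$.

A phase thus takes $O(m\log^3n)$ work. The phase sizes sum to at most $n$, which proves part 1 of Theorem 5.1.

### 5.5 Obtaining Linear Work

Let $B=\lceil\log n\rceil$, and let $g=\Theta(\log^2n)$ be a power of two. We make three changes.

1. A ticket now stands for $B$ consecutive cells, and a mailbox has $2B$ registers. Fill computes all $B$ new values on its stack before storing them. A phase with $m$ tickets uses $5mB$ hosts, and $m$ is the largest power of two with $mB\le\min(t,(n-t)/5)$. We update $O(gB)$ cells at each end of the array sequentially, so that $m\ge2g$ in every phase.

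2. One thread stands for a whole subtree of $g$ leaves. It lends all registers of that subtree, and permanently sets each counter inside it to the number of leaves on that side. It then runs Lend on the ancestors of the subtree, adding and subtracting $g$. At the end it flushes each of its used mailboxes.

3. We choose a random tag of $2\ell$ bits and test it with one parallel count. Each attempt fails with probability less than $1/n$. After $\ell$ failures we use the deterministic search.

The proofs above use only the order in which mailbox registers are accessed, and not their number. A leaf contributes to the counters inside its subtree for the whole of Lend, as Lemma 5.3 requires. So Lemmas 5.2–5.5 still hold. The stack has $O(gB)=O(\log^3n)$ words, and the span is still $O(\log^5n)$.

The root's counters are now multiples of $g$, so a phase has at most $m/g$ nonempty rounds. It also has $O(mh/g)$ calls to Finish. By Lemma 5.5, it has $O(m+(m/g)\log^2n)=O(m)$ walks whp. Each costs $O(h+B)=O(B)$, and a Sweep costs $O(mB)$ and is charged as before. Lending and choosing the tag take $O(mB)$ work whp.

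The work of a phase is therefore linear in its $mB$ cells. This completes the proof of Theorem 5.1.

### 5.6 Final Remarks

Randomness serves only to reduce the work. If Finish skips the batches and goes directly to Sweep, the algorithm of Section 5.2 uses no random bits, and Section 5.3 applies unchanged. It then has $O(\log^3n)$ span, $O(n^2\log n)$ work and $O(\log n)$ words of stack. For large enough $C$, this amount of work is within the range of Theorem 4.1. So dependence on the schedule is enough on its own to produce the gap in span.

## 6 Conclusion

For schedule-independent algorithms with a black-box operator, the tradeoff $SD=\tilde\Theta(n)$ of the relaxed PIP model can be necessary, even for a problem that is easy both sequentially in place and in parallel. Races avoid the tradeoff, because they let an algorithm use the stacks of however many threads happen to be running. The busy-leaves property of work stealing [4] keeps the total size of those stacks proportional to the number of processors.

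Two questions remain. Our linear-work algorithm uses $O(\log^3n)$ words of stack, and we do not know whether $O(\log n)$ words suffice. We also do not know a graph parameter that determines the optimal race-free span for every pattern.

## References

[1] D. Alistarh, M. A. Bender, S. Gilbert and R. Guerraoui. How to allocate tasks asynchronously. FOCS 2012.

[2] G. E. Blelloch, J. T. Fineman, P. B. Gibbons and J. Shun. Internally deterministic parallel algorithms can be fast. PPoPP 2012.

[3] G. E. Blelloch, J. T. Fineman, Y. Gu and Y. Sun. Optimal (randomized) parallel algorithms in the binary-forking model. arXiv:1903.04650.

[4] R. D. Blumofe and C. E. Leiserson. Scheduling multithreaded computations by work stealing. *J. ACM* 46(5), 1999.

[5] J. Cook, S. Ghentiyala, I. Mertz, E. Pyne and N. S. Sheffield. The structure of in-place space-bounded computation. arXiv:2510.12005.

[6] C. Dwork, M. Naor and H. Wee. Pebbling and proofs of work. CRYPTO 2005.

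[7] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.* 22(3), 1981.

[8] M. T. Goodrich and V. Sridhar. Raiders of the lost log: Synchronous parallel in-place models and algorithms. arXiv:2606.15969.

[9] Y. Gu, O. Obeya and J. Shun. Parallel in-place algorithms: Theory and practice. APOCS 2021. arXiv:2103.01216.

[10] M. Herlihy. Wait-free synchronization. *ACM Trans. Program. Lang. Syst.* 13(1), 1991.

[11] C. Hutton and A. Melrod. Encoding schemes for parallel in-place algorithms. arXiv:2503.06999.

[12] P. Jayanti. $f$-arrays: Implementation and applications. PODC 2002.

[13] C. E. Leiserson, T. B. Schardl and J. Sukha. Deterministic parallel random-number generation for dynamic-multithreading platforms. PPoPP 2012.

[14] K. Pietrzak. Proofs of catalytic space. ITCS 2019.
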